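# How Many Switch Settings Does Rule Strength Synthesis Need? A Classification for MIN/MAX Inference Trees

Claude

*Autonomous unpublished manuscript*

**Keywords:** Knowledge base refinement, certainty factors, gradualness, switch settings, mean payoff games, NP-Completeness.

## Abstract

Valtorta showed that the rule strengths of a MIN/MAX inference tree can be synthesized in polynomial time if the winning input of every box is given for every case. We determine how much of this information can be withheld. We consider trees of two-input boxes with strengths in [0,1], in which the same boxes lack a winner in all cases. We classify every fixed pattern of such boxes, allowing the subtrees that contain none of them to be arbitrarily large.

If the strengths must respect the given winners, as in Valtorta's problem, each pattern is polynomial, equivalent to mean payoff games, or NP-Complete. One missing switch can give the second outcome, and two can give the third. If the winners are correct advice that the solver may ignore, each pattern is polynomial or NP-Hard. Any three switches can then be withheld, but four can make the problem NP-Hard. We also classify the patterns for two-class systems whose cases record only the class. All hardness results hold even when arbitrarily accurate estimates of the strengths are given.

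## 1. Introduction

Suppose that a knowledge engineer is tuning a rule base for diagnosing pump failures. For each logged case, the expert states how certain the diagnosis should be. She also says which premise of each rule was weakest and which rule best supported each conclusion. There is one pair of rules, however, that she cannot rank. Does this gap matter?

Valtorta [13] proved that synthesizing rule strengths from cases is NP-Hard, even in very shallow MIN/MAX trees. He then isolated a tractable problem, the *no-switch case* (RSN). When the winner at every box is known, the strengths are the solutions of a system of two-variable linear inequalities. This is the basis of his account of gradualness: estimates help when they predict the winners. His results leave open the ground between knowing all the winners and knowing none.

We show that a gap at one box can matter. A polynomial algorithm for RSN with one box left unspecified would solve mean payoff games in polynomial time, and conversely. With two unspecified boxes the problem is NP-Complete. Yet some patterns with arbitrarily many unspecified boxes of both kinds remain polynomial. We give criteria, read directly from the tree, that separate these possibilities.

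Section 2 defines the model, and Section 3 collects algorithmic tools. Sections 4 and 5 treat winners as advice and as constraints, respectively. Section 6 treats classifiers. Related work and open problems are discussed in Section 7.

## 2. A model of partial switch settings

An *inference tree* is a rooted binary tree. Its internal nodes, or *boxes*, are of two *kinds*, MIN and MAX. Leaf $i$ has a strength $s_i\in[0,1]$, and on input $x_i\in[0,1]$ its value is $x_is_i$. As in [13], strengths on internal edges are absorbed into the leaves. All data are rational numbers written in binary.

Every box is marked *set* or *open*. A *case* gives the inputs, the required output, and one designated child of each set box, its *winner*. An assignment of strengths *satisfies* the cases if it produces their outputs. It is *compatible* if, in every case, every set box has the same value as its winner. Ties are allowed, as in RSN.

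A *port* is a maximal subtree without open boxes. Contracting every port to a leaf gives the *skeleton* of the tree. We obtain one problem for each fixed skeleton by making the ports part of the instance. The one-leaf skeleton corresponds to RSN.

"Beneath" means a proper descendant of, and a box is *inner* if it is not the root. Two definitions govern the classification.

A *fork* is an open box each of whose two subtrees contains an open box of the opposite kind.

A tree is *tangled* if some fork has beneath it either

1. another fork of the same kind, or
2. an open box of the opposite kind that has an open box beneath it.

For example, take MAX(MIN($A,B$), MIN($C,D$)), where $A,B,C,D$ are ports and the three boxes are open. The root is a fork, but the tree is not tangled. It becomes tangled if $A$ is replaced by an open box on two ports.

In a *mean payoff game*, players Max and Min move a token forever along the weighted edges of a finite directed graph. Max receives the long-run average weight. Both players have optimal positional strategies [7]. For integer weights, deciding whether the value is nonnegative is in NP ∩ coNP [15]. We call a problem *game-equivalent* if it is equivalent to this decision problem under polynomial-time Turing reductions. We use two published results.

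**Fact 1** (Akian, Gaubert, and Guterman [1]). Consider finitely many constraints $t_l\le\max_{k\in K}c_kt_k$, with $K$ nonempty and all $c_k>0$, such that every variable occurs on some left side. Define a game as follows. At $l$, Min chooses a constraint with left side $t_l$. Max then chooses $k\in K$, receives $\ln c_k$, and moves to $k$. The constraints have a finite nonnegative solution with $t_l>0$ if and only if the value from $l$ is nonnegative.

**Fact 2** (the max-atom problem [2, 3, 10]). Deciding whether a system of inequalities $u_c\le w+\max(u_a,u_b)$, with integer constants $w$, has a real solution is game-equivalent.

## 3. Some systems of inequalities

**Lemma 1.** Consider a system over $[0,\infty]^n$ consisting of constraints $t_l\le\max_{k\in K}c_kt_k$, with $K$ nonempty and $c_k>0$, and finite bounds $t_l\le d$, with $d\ge0$. It has a greatest solution, which can be computed in polynomial time with an oracle for mean payoff games. No oracle is needed if every $K$ is a singleton.

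*Proof.* The pointwise supremum $g$ of all solutions is a solution.

Let $F$ be the least set of indices that contains $l$ whenever $t_l$ has a bound, or has a constraint with $K\subseteq F$. Variables in $F$ are finite in every solution. Giving all the others the value $\infty$ satisfies every constraint that mentions one of them. We may therefore restrict the system to $F$.

If every $K$ is a singleton, view each constraint as an arc from $l$ to $k$. Then $g_l$ is the infimum, over walks from $l$ to a bounded variable, of the product of the coefficients and the bound. This infimum is zero or is attained on a simple path. The multiplicative Bellman–Ford algorithm computes it.

In general, retain in each constraint a term that attains the maximum at $g$. The resulting system still has $g$ as its greatest solution. Hence the coordinates of $g$ are rationals of polynomial length, and binary search finds them if we can test $g_i\ge\theta$ for rational $\theta>0$.

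To do so, add a variable $t_0$. Replace each bound by $t_l\le dt_0$, or by $t_l\le t_l/2$ if $d=0$, and add $t_0\le t_i/\theta$. A finite solution with $t_0>0$ exists exactly when $g_i\ge\theta$, so Fact 1 applies.

It remains to make the weights integral. If the product of the coefficients on a simple cycle is less than 1, it is at most $1-2^{-N}$, where $N$ is polynomial in the input length. Replace each $\ln c$ by an integer in $[2^p\ln c,\ 2^p\ln c+2]$. For a large enough polynomial $p$, exactly the same simple cycles are negative. Since positional strategies are optimal, the same positions have nonnegative value.

(End of proof.)

A *term* is an expression $xs_i$ with a constant $x\ge0$.

**Lemma 2.** Consider a system over $[0,1]^n$ of comparisons $P\le Q$ and bounds $P\le d$ or $P\ge d$, where $d\ge0$ and all the $P$ and $Q$ are maxima of terms. It is unsolvable or has a greatest solution. With an oracle for mean payoff games, we can decide which, and find that solution, in polynomial time. The same holds for minima of terms and the least solution. No oracle is needed if every comparison is between single terms.

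*Proof.* For maxima, put aside the bounds $P\ge d$, which remain true when strengths increase. Split each remaining left side into its terms and delete terms with coefficient zero. An empty right side becomes the bound 0. Together with $s_i\le1$, this is a system as in Lemma 1. Compute its greatest solution and test the bounds put aside.

For minima, split the right sides of the comparisons, and the bounds $P\ge d$, into terms. Put aside the following conditions, which remain true when strengths decrease: $s_i\le1$, the bounds $P\le d$, and the comparisons whose right coefficient is zero. Comparisons with a zero coefficient on the left always hold. Bounds $xs_i\ge d$ with $x=0$ or $d=0$ are decided at once. The substitution $t_i=1/s_i$ turns what remains into a system as in Lemma 1. Its greatest solution gives the least $s$, on which we test the conditions put aside.

(End of proof.)

Lemma 2 applies to trees as follows. For a case and a node $v$, let $E_v$ be the expression for the value of $v$ in which every set box is replaced by its winner. By induction from the leaves, an assignment is compatible exactly when, in every case,

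- $E_{\text{winner}}\ge E_{\text{other child}}$ at each set MAX, and
- $E_{\text{winner}}\le E_{\text{other child}}$ at each set MIN.

The value of $v$ is then $E_v$. Call a subtree *pure* if it does not contain open boxes of both kinds. In a pure subtree, the $E_v$ are all maxima or all minima of terms. Thus Lemma 2 finds a compatible assignment that puts the output in a prescribed interval in each case, if one exists. The oracle is needed only if a set box of the subtree has an open box beneath it.

An *atom* is a *lower* condition $xs_i\ge d$ or an *upper* condition $xs_i\le d$.

**Lemma 3.** A system over $[0,1]^n$ consisting of disjunctions of at most two atoms, and of comparisons between single terms, can be solved in polynomial time.

*Proof.* The set $D$ of solutions of the comparisons is closed under pointwise minimum and maximum. We claim that a set of atoms is satisfiable in $D$ if every subset of at most two is. By adding trivial atoms, assume that both lower and upper atoms are present. For each lower atom $A$ and upper atom $B$, choose $s^{A,B}\in D$ satisfying both. Since an atom involves only one coordinate, $\max_A\min_B s^{A,B}$ satisfies them all.

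Now introduce a Boolean variable for each atom. Keep the given disjunctions, and add a clause forbidding each atom or pair of atoms that is unsatisfiable in $D$. These are found by linear programming. By the claim, the resulting 2-SAT instance is satisfiable exactly when the system is. One more linear program recovers the strengths.

(End of proof.)

## 4. Switch settings as advice

**Problem name:** Rule Strength Synthesis with advisory switches, RSA($\Sigma$).

**Problem instance:** An inference tree with skeleton $\Sigma$; a set of cases, promised to be satisfied by some compatible assignment.

**Question:** Find an assignment, compatible or not, that satisfies the cases.

**Theorem 1.** RSA($\Sigma$) is NP-Hard if $\Sigma$ is tangled. Otherwise it is solvable in polynomial time, by one algorithm for all such skeletons.

*Remark:* A tangled tree has at least four open boxes, and the example in Section 2 has exactly four. Any three switches may therefore be withheld. It also suffices to know the winners at all MIN boxes, or at all MAX boxes, since there is then no fork.

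*Proof.*

**(A) The algorithm.** For each case, with output $y$, define formulas $L_v$ and $H_v$ at every node. At a leaf they are $x_is_i\ge y$ and $x_is_i\le y$. At a box with children 1 and 2, and winner $w$ if the box is set, they are as follows.

| Box | $L_v$ | $H_v$ |
|---|---|---|
| open MAX | $L_1\vee L_2$ | $H_1\wedge H_2$ |
| set MAX | $L_w$ | $H_1\wedge H_2$ |
| open MIN | $L_1\wedge L_2$ | $H_1\vee H_2$ |
| set MIN | $L_1\wedge L_2$ | $H_w$ |

By induction, $L_v$ implies that the value of $v$ is at least $y$, and $H_v$ implies that it is at most $y$. For compatible assignments the converses hold. So the conjunction of both root formulas over all cases is satisfiable, and any solution of it answers the Question.

We show how to solve any satisfiable conjunction $\Phi$ of formulas belonging to one node $v$. At a leaf this is immediate. At a set box, $\Phi$ splits into independent problems for the two children.

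Let $v$ be an open MAX. (For an open MIN, exchange the two kinds and the two directions.) Call a leaf *free* if there is no open MIN on the path from $v$ to it. Every upper atom of a free leaf that occurs in $\Phi$ is a conjunct of $\Phi$. Give each free leaf the greatest strength in $[0,1]$ that these conjuncts allow. Since the formulas contain no negations, $\Phi$ remains satisfiable.

If $v$ is not a fork, all the leaves under one child are now fixed. What remains of $\Phi$ is a conjunction of formulas of the other child, and we continue there.

If $v$ is a fork, the absence of tangles has two consequences.

- An open MIN beneath $v$ has no open box beneath it. Its $H$ formulas are therefore disjunctions of two conjunctions of atoms.
- An open MAX beneath $v$ is not a fork, and no open MIN lies between it and $v$. It therefore has a child with only free leaves, and the disjunction in its $L$ formulas disappears on substitution.

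Thus $\Phi$ is a conjunction of formulas, each a disjunction of at most two conjunctions of atoms. Distributing gives polynomially many clauses of at most two atoms, and Lemma 3 applies.

**(B) Devices for the reductions.** Fix a rational $\delta\in(0,1/2)$ and put $\beta=1-\delta$. Fill each port with a tree of set MAX boxes. One of its leaves is its *anchor*, and the others are *variables*, created as needed. In the intended solution, anchors have strength 1 and variables have strengths in $[\beta,1]$. Cases are assembled from three devices.

- A port *emits* $xs_i$ when leaf $i$ has input $x$ and its other leaves have input 0. The winners on the path lead to $i$, and the others are arbitrary.
- A subtree of the skeleton *emits the constant* $d$ when each of its ports emits its anchor with input $d$. Winners at its skeleton boxes are arbitrary.
- A value is *passed* through a box by making the other child emit 0 if the box is a MAX, and 1 if it is a MIN. If the box is set, the child carrying the value is the winner.

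For each port we include a *calibration case*. The port emits its anchor with input 1, this value is passed to the output, and the required output is 1. Under any assignment, the actual output is at most the strength of that anchor. The calibration cases therefore force all anchors to have strength 1. The devices then produce the stated values, and their winners are correct, whatever the strengths of the variables.

**(C) Clauses from a fork.** Let $f$ be a fork, and let $p$ and $q$ be open boxes of the opposite kind, one in each subtree of $f$.

If $f$ is a MAX, call a value *true* when it equals 1, and use 1 and $\beta$ as the standard true and false values. If $f$ is a MIN, call a value true when it is at most $\beta$, and use $\beta$ and 1 as the standard true and false values. Either way, boxes of the kind of $f$ compute OR and the others compute AND. The intended strengths of variables are standard values, and variables are emitted with input 1.

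One case suffices to impose either of the following clauses.

1. *The clause $u\vee v$, for variables under different children of a fork $g$ of the same kind as $f$.* Pass $u$ and $v$ to $g$, pass its value to the output, and require the standard true value.
2. *The clause $\neg u\vee\neg v$, for variables under different children of an open box $o$ of the opposite kind beneath $f$.* Pass $u$ and $v$ to $o$, and pass its value to $f$. Let the other child of $f$ emit the standard false value. Pass the value of $f$ to the output, and require the standard false value.

Any assignment satisfying the case and the calibration cases satisfies the clause. Conversely, standard values that satisfy the clause satisfy the case.

Let $d$ be a variable beneath $q$ and $u$ a variable beneath $p$. Take a fresh variable $e$ under the other child of $q$. The clauses $\neg d\vee\neg e$ and $e\vee u$ express $d\to u$. We call this a *relay*.

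Now let $u,u'$ be any variables beneath $p$. We express $u\vee u'$ by $u\vee d$ and a relay $d\to u'$, with $d$ fresh. We express $\neg u\vee\neg u'$ by
$$\neg u\vee\neg b,\qquad b\vee b',\qquad \neg b'\vee\neg u',$$
where $b$ and $b'$ are fresh and lie under the child of $p$ that does not contain $u$ and $u'$, respectively. Hence we can express $u'=\neg u$, and so also $u'=u$, between any ports beneath $p$.

Consequently, *3-SAT reduces to our problem as soon as we can express one three-literal clause, with any fixed signs, on fresh variables in some ports beneath $p$.* For each clause of the 3-SAT formula, we take a fresh instance of that clause and tie its variables to the appropriate literals.

**(D) A three-literal clause.** Let $f$ witness that $\Sigma$ is tangled.

Suppose first that an open box $p$ of the opposite kind beneath $f$ has an open box $r$ beneath it. Take variables $a,a'$ under different children of $r$.

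- If $r$ has the kind of $p$, take $a''$ under the child of $p$ whose subtree does not contain $r$. Construction 2, with the value of $r$ in place of $u$, imposes $\neg a\vee\neg a'\vee\neg a''$.
- If $r$ has the kind of $f$, construction 1, with the value of $r$ in place of $u$, imposes $a\vee a'\vee d$ for a fresh $d$ beneath $q$. A relay replaces $d$ by a variable beneath $p$.

Suppose instead that a fork $f'$ of the same kind lies beneath $f$. Choose open boxes $p,p'$ of the opposite kind in the two subtrees of $f'$, and $q$ in the other subtree of $f$. Using both forks, impose $a\vee a'\vee d$ on variables beneath $p$, $p'$, and $q$. A relay through $f'$ replaces $a'$ by a variable beneath $p$, and a relay through $f$ does the same for $d$.

If the 3-SAT formula is satisfiable, the intended strengths are compatible and satisfy the cases. If it is not, no assignment satisfies the cases, for the argument never assumed compatibility. Running a solver and checking its answer therefore decides 3-SAT.

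(End of proof.)

## 5. Switch settings as constraints

RSN requires the strengths to respect the winners. The following problem is its direct generalization.

**Problem name:** Rule Strength Synthesis with binding switches, RSB($\Sigma$).

**Problem instance:** An inference tree with skeleton $\Sigma$; a set of cases.

**Question:** Does some compatible assignment satisfy the cases?

**Theorem 2.** RSB($\Sigma$) is NP-Complete if at least one of the following holds:

(a) $\Sigma$ is tangled;

(b) an inner set box has open boxes of both kinds beneath it;

(c) a set box lies beneath a fork and above an open box of the kind opposite to that fork.

Otherwise, RSB($\Sigma$) is game-equivalent if some inner set box has an open box beneath it, and is solvable in polynomial time if none has. The algorithms are uniform in $\Sigma$ and find an assignment when one exists.

*Remark:* A single open box at distance at least two from the root makes the problem game-equivalent. This already happens when the tree computes a MIN of two MAXes, the form used in Theorem 1 of [13]. Condition (b) needs only two open boxes.

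We first prove a lemma that will also be used in Section 6. Let $S$ and $S'$ be disjoint subtrees, with ports filled as in part (B) above. An *expression* of $S$ is either a term on one of its leaves, or $o(xs_i,xs_k)$, where $o$ is an open box of $S$ and $i,k$ lie under different children of $o$. A *test* is an inequality, in either direction, between an expression of $S$ and an expression of $S'$, with coefficients in $(0,1/4]$.

**Lemma 4.** If $S$ or $S'$ contains an open box, a max-atom instance can be transformed in polynomial time into a set of tests on variables such that:

- for a yes-instance, some strengths in $[\beta,1]$ satisfy all the tests strictly;
- for a no-instance, no positive strengths satisfy all the tests, even weakly.

If open boxes of both kinds occur in $S\cup S'$, the same holds for 3-SAT.

*Proof.* Consider systems in $n$ real unknowns with inequalities
$$u_c\le w+\max(u_a,u_b)\qquad\text{and}\qquad u_c\ge w+\min(u_a,u_b),$$
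where the $w$ are integers with $|w|\le W$, and $W\ge1$. The max-atom problem can be written using either form alone, by negating the unknowns.

The two forms together express 3-SAT. Take an unknown $u_\ell$ for each literal and a reference unknown $u_0$, and read $u_\ell\ge u_0+1$ as "$\ell$ is true." Require $u_0\ge\min(u_\ell,u_{\neg\ell})$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take a fresh $v$ and require
$$u_0\le-1+\max(u_{\ell_1},v),\qquad v\le\max(u_{\ell_2},u_{\ell_3}).$$

We use the following rounding property. *If such a system can be satisfied with every violation less than $1/n$, then it has an exact solution in $[-nW,0]^n$.* Indeed, retain in each inequality an argument attaining the maximum or minimum. In the resulting system of difference constraints, every simple cycle has integer weight greater than $-1$, hence nonnegative weight. Shortest paths give the required solution.

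Put $\varepsilon=\delta/(nW)$ and $\eta=1/(6n)$. Give each unknown a copy in every port of $S$ and $S'$, reading its strength as $s=\exp(\varepsilon u)$. Require $u\le u'$ for every ordered pair of copies of the same unknown on opposite sides. For each inequality of the system, choose an open box of the appropriate kind. Write the inequality with copies of $u_a,u_b$ under the two children of that box and a copy of $u_c$ on the opposite side.

After exponentiation, each inequality has one constant factor $\exp(\varepsilon w)$, with $w=0$ for those that tie copies together. Replace this factor by a rational that loosens the inequality by an amount in $(0,\eta]$, measured on the scale of $u$. Polynomially many bits suffice. Scale both sides so that the coefficients are at most $1/4$. These are the tests.

An exact solution in $[-nW,0]^n$ gives strengths in $[e^{-\delta},1]\subseteq[\beta,1]$ that satisfy the tests strictly. Conversely, under positive strengths satisfying the tests, any two copies of an unknown differ by at most $2\eta$. Choosing one copy of each unknown violates no original inequality by more than $5\eta<1/n$, so the rounding property applies.

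(End of proof.)

*Proof of Theorem 2.* For membership in NP, guess the winners at the open boxes and solve the resulting linear program.

**(A) Hardness.** Under (a), the reduction of Theorem 1 applies unchanged. In the other reductions we again include the calibration cases.

Let $b$ be an inner set box of the skeleton, with subtrees $S$ and $S'$. One case imposes any desired weak test. Pass the two expressions to $b$, and designate its winner according to the direction of the test. Let the sibling of $b$ emit 1 if their parent is a MAX, and 0 if it is a MIN. If the parent is set, make the sibling its winner. The parent's value is this constant, which we pass to the output and require there. The only condition that the case imposes is the test.

Tests against anchors on the opposite side force all variables in $S$ and $S'$ to have strength at least $1/2$. Lemma 4 now gives NP-Hardness under (b). With Fact 2, it also gives a reduction from mean payoff games whenever an inner set box has an open box beneath it.

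Under (c), let the set box $b$ lie between a fork $f$ and an open box $p$ of the opposite kind. Take variables $a,a'$ under different children of $p$, and a third variable $a''$ beneath $p$. Take a fresh variable $c$ in the subtree of $b$ that does not contain $p$. If $f$ is a MAX, impose at $b$ the tests
$$\min(a,a')\le c,\qquad c\le a''.$$
If $f$ is a MIN, impose $\max(a,a')\ge c$ and $c\ge a''$. With the truth values of part (C) of the proof of Theorem 1, these express $\neg a\vee\neg a'\vee a''$, the intended value of $c$ being $a''$. That part then reduces 3-SAT to RSB($\Sigma$).

**(B) The algorithm.** Assume that (a), (b), and (c) all fail. We solve the more general problem in which each case requires the value of a node $v$ to lie in an interval $[l,h]$.

If the root is a set box, a case with output $y$ requires its winner to lie in $[y,y]$. It requires the other child to lie in $[0,y]$ if the root is a MAX, and in $[y,1]$ if it is a MIN. We solve these two independent problems. Otherwise we start at the root with the intervals $[y,y]$.

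If the subtree of $v$ is pure, apply Lemma 2. If it is not, then $v$ is open, because (b) fails. Suppose that $v$ is a MAX. (For a MIN, exchange the kinds and directions, and use least solutions.) Descend from $v$ through open MAX boxes as far as possible, and let $S_1,\dots,S_r$ be the subtrees hanging from these boxes. The value of $v$ is the maximum of their values, and no compatibility condition links two of them.

For each $S_i$ without an open MIN, use Lemma 2 to find the greatest compatible assignment whose value is at most $h$ in every case. Report failure if there is none. By monotonicity, substituting this assignment into any solution leaves a solution, so we fix it. Delete the lower requirement from every case in which a fixed subtree already meets it.

At least one $S_i$ remains, since the subtree of $v$ is not pure. If exactly one remains, continue recursively with it. Three cannot remain, since their lowest common ancestors would include two MAX forks, one beneath the other.

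Suppose that two remain. Their lowest common ancestor is a fork. Their roots are not open MAX boxes, by construction, and are not set boxes, because (c) fails. Both roots are therefore open MIN boxes. Because (a) fails, the two subtrees are MIN($A,B$) and MIN($C,D$) for ports $A,B,C,D$.

Within a port, compatibility consists of comparisons between single terms, and the value of the port in each case is a single term. The upper requirement of a case is
$$(A\le h\vee B\le h)\wedge(C\le h\vee D\le h).$$
Its lower requirement, if still present, is
$$\bigwedge_{X\in\{A,B\},\ Y\in\{C,D\}}(X\ge l\vee Y\ge l).$$
Lemma 3 solves this system.

Every set box in a subtree given to Lemma 2 is inner. Hence the oracle is used only if some inner set box has an open box beneath it.

(End of proof.)

Binding information can make synthesis harder. The skeleton MAX($A$, MIN($B$, MAX($C$, MIN($D,E$)))) is polynomial when all four boxes are open. It becomes NP-Complete when the upper MIN alone is set.

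## 6. Partial switch settings in classifiers

In Theorem 2, games arise from comparisons that do not affect the output, and Theorem 1 shows that they disappear if those comparisons may be ignored. When the system is used as a classifier, as in Section 4 of [13], they cannot be avoided in this way.

**Problem name:** Classifier Strength Synthesis, CS($\Sigma,\Sigma'$).

**Problem instance:** Two inference trees on disjoint leaves, with skeletons $\Sigma$ and $\Sigma'$; a set of cases, each giving the inputs, the winners at the set boxes, and the tree whose output must be strictly greater.

**Question (binding version):** Does some compatible assignment classify all the cases correctly?

**Question (advisory version):** Given that one does, find any assignment that classifies all the cases correctly.

**Theorem 3.** Both versions of CS($\Sigma,\Sigma'$) are solvable in polynomial time if there is no open box. They are game-equivalent if there are open boxes and all are of one kind. They are NP-Hard if both kinds occur, and the binding version is then NP-Complete.

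*Proof.*

**(A) The algorithm.** Once the winners at all boxes are fixed, the conditions form a system of weak and strict linear inequalities. This proves membership in NP. It also shows that a solvable instance has a solution in which the greater output always exceeds the smaller by at least $\gamma=2^{-N}$, for a suitable fixed polynomial $N$ in the input length.

Let $E$ and $E'$ be the root expressions of Section 3 for the trees that must be greater and smaller in a case. We may replace $E>E'$ by
$$(1+\gamma)E'\le E,\qquad E\ge\gamma.$$
The solution just described satisfies these conditions, and they imply $E>E'$. If open boxes of both kinds do not occur, Lemma 2 applies. It needs no oracle if there is no open box. The assignment found answers both versions.

**(B) Hardness.** Fill the ports as before. Calibration cases are no longer available, so we replace them as follows. For every ordered pair of leaves $i,k$ in different trees, pass $s_i/4$ and $s_k/8$ to the two outputs, and require the tree of $i$ to be greater. The intended strengths satisfy these cases, since $\beta>1/2$.

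Take any assignment satisfying them, compatible or not. In the case for $i,k$, the output of the tree of $i$ is at most $s_i/4$. Hence all strengths are positive. Let $\mu$ be the least strength. A subtree meant to emit 1 has value at least $\mu$, and one meant to emit 0 has value 0. Therefore
$$s_i/4>\min(s_k/8,\ \mu).$$
Choosing $s_i=\mu$ shows that all strengths in the other tree are less than $2\mu$. Choosing $i$ in that other tree then shows that all remaining strengths are less than $4\mu$.

Every expression with coefficients at most $1/4$ thus has value less than $\mu$, and is passed to the output unchanged. One case therefore imposes any desired strict test between the two trees. Its winners are correct for the intended strengths. Lemma 4 and Fact 2 give the stated hardness of both versions.

(End of proof.)

## 7. Conclusions

### 7.1. Related work

The model, the hardness of synthesis without switch settings, and the algorithm for complete settings are due to Valtorta [13]. Later work extended the hardness results to belief networks [14] and studied refinement by flattening the rule base [9]. We know of no earlier classification of partial switch settings.

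The closest results outside knowledge refinement concern systems of inequalities with MIN and MAX. Their connection with mean payoff games is established in [1, 2, 3, 10]. Comin, Posenato, and Rizzi [6] show, for hyper temporal networks, that one kind of disjunctive constraint leads to mean payoff games and that the two kinds together are NP-Complete. Lemmas 1 and 4 adapt this known division to multiplicative strengths, and Theorem 3 transfers it to classifiers. Theorems 1 and 2 have different boundaries. In them the positions of the boxes matter, and many patterns containing both kinds are polynomial.

The use of greatest solutions comes from the max-closed constraints of Jeavons and Cooper [8]. Lemma 3 is a version of the familiar reduction of two-literal clauses with a Helly property to 2-SAT (see [5]). The aim of classifying every member of a family of constraint problems goes back to Schaefer [12]; see [4] for numeric domains.

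### 7.2. Summary of results

The table gives the least number of open boxes for which some skeleton falls into each class of Theorems 1–3.

| Cases give | Winners are | Game-equivalent | NP-Hard |
|---|---|---|---|
| exact outputs | advice | class does not arise | 4 |
| exact outputs | constraints | 1 | 2 |
| classes | advice or constraints | 1 | 2 |

In every reduction, a yes-instance has a solution with all strengths in $[1-\delta,1]$. The reductions take time polynomial in the input length and the length of $\delta$. The estimate "every strength is 1" is thus as accurate as we please, and the lower bounds apply to refinement as well as to synthesis. The ports used contain only MAX boxes, so for a fixed skeleton the number of alternations between MIN and MAX is bounded.

The game-equivalent problems are not NP-Hard unless NP = coNP. A recent preprint [11] gives a quasipolynomial algorithm for mean payoff games. Our reductions carry such a bound over to all these problems, although none of our proofs depends on it.

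### 7.3. Directions for future work

Our lower bounds let the ports grow. They do not classify families in which the skeleton grows while the ports stay small, although the algorithms apply to such families. We have also assumed that the net is a tree. In an acyclic net, a shared proposition can link subproblems that our algorithms solve separately. Finally, Theorem 1 identifies sets of boxes at which it suffices to consult the expert. Whether experts can name the winners reliably at those boxes is a question for experiment.

## References

1. Akian, M., S. Gaubert, and A. Guterman. "Tropical Polyhedra are Equivalent to Mean Payoff Games." *International Journal of Algebra and Computation,* 22, 1 (2012).

2. Atserias, A. and E. Maneva. "Mean-Payoff Games and Propositional Proofs." *Information and Computation,* 209 (2011).

3. Bezem, M., R. Nieuwenhuis, and E. Rodríguez-Carbonell. "The Max-Atom Problem and Its Relevance." *Proceedings of LPAR,* 2008.

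4. Bodirsky, M. and M. Mamino. "Constraint Satisfaction Problems over Numeric Domains." In *The Constraint Satisfaction Problem: Complexity and Approximability,* Dagstuhl Follow-Ups 7, 2017.

5. Chepoi, V., N. Creignou, M. Hermann, and G. Salzer. "The Helly Property and Satisfiability of Boolean Formulas Defined on Set Families." *European Journal of Combinatorics,* 31 (2010).

6. Comin, C., R. Posenato, and R. Rizzi. "Hyper Temporal Networks." arXiv:1503.03974, 2015.

7. Ehrenfeucht, A. and J. Mycielski. "Positional Strategies for Mean Payoff Games." *International Journal of Game Theory,* 8 (1979).

8. Jeavons, P.G. and M.C. Cooper. "Tractable Constraints on Ordered Domains." *Artificial Intelligence,* 79 (1995).

9. Ling, C.X. and M. Valtorta. "Refinement of Uncertain Rule Bases via Reduction." *International Journal of Approximate Reasoning,* 13 (1995).

10. Möhring, R.H., M. Skutella, and F. Stork. "Scheduling with AND/OR Precedence Constraints." *SIAM Journal on Computing,* 33 (2004).

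11. OpenAI. "Deterministic Quasipolynomial-Time Mean-Payoff Games." Preprint, github.com/openai/math, September 2026.

12. Schaefer, T.J. "The Complexity of Satisfiability Problems." *Proceedings of the Tenth ACM Symposium on Theory of Computing,* 1978.

13. Valtorta, M. "Some Results on the Computational Complexity of Refining Confidence Factors." *International Journal of Approximate Reasoning,* 5 (1991).

14. Valtorta, M. and D.W. Loveland. "On the Complexity of Belief Network Synthesis and Refinement." *International Journal of Approximate Reasoning,* 7 (1992).

15. Zwick, U. and M. Paterson. "The Complexity of Mean Payoff Games on Graphs." *Theoretical Computer Science,* 158 (1996).
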